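# Annular Kernels Beyond Short-Range Dependence: A Sharp Threshold and an Exact Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under correlated errors, a bandwidth can be selected by minimizing the residual sum of squares of a kernel that vanishes near the origin. We ask how much dependence such a hole can remove. Suppose the correlation decays like $r^{-\gamma}$ in dimension $D\ge2$. Some nonnegative annular kernel locates a bandwidth of the optimal order if and only if $\gamma>\gamma_D$, the exponent at which the Riesz energy of the unit sphere equals two. Here $\gamma_2\approx0.79$ and $\gamma_3\approx1.69$. In dimensions two and three, every such kernel undersmooths for all $\gamma<D$, and also for a correlation of finite range. We then use the wave equation to construct signed annular kernels with the same leading bias as the Epanechnikov kernel and the same variance under every correlation of a prescribed range. They give asymptotically optimal bandwidths under finite-range dependence, and come arbitrarily close for every $\gamma>0$.

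## 1 Introduction

Let $X_1,\dots,X_n$ be independent points of $\mathcal X=[0,1]^D$, $D\ge2$, with a positive continuous density $f$, and let

$$Y_i=\mu(X_i)+\varepsilon_i,\qquad i=1,\dots,n.$$

Here $\mu\in C^2(\mathcal X)$ and $\Delta\mu\not\equiv0$. Given the design, the errors are centered Gaussian with covariances $\sigma^2\rho_n(\|X_i-X_j\|)$, where $\rho_n$ is an unknown correlation function.

Ordinary cross-validation mistakes correlated errors for signal [2]. One remedy is to leave out neighboring observations [3]. Another is to use a kernel that vanishes at the origin, which works under short-range dependence [4–6]. To allow slower decay, Liu and Kong [1] use a nonnegative kernel supported on an annulus $c_1\le\|u\|\le c_2$. They minimize its residual sum of squares and convert the result into an Epanechnikov bandwidth by the factor method [7].

Long memory has mostly been treated in one dimension and by other means. Hall, Lahiri and Polzehl [8] obtain optimal bandwidths when a block length or leave-out number is suitably chosen. The plug-in rule of [9] and the recent penalties of [10] involve the memory exponent. We know of no work that determines how far a kernel with a hole can go. The question already arises in [1], whose simulations include the nonintegrable correlation $1/(1+cr^2)$.

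Our first contribution answers this question for nonnegative kernels. The method is optimal for $\gamma\ge D$, can attain the optimal order for $\gamma_D<\gamma<D$, and breaks down for $\gamma\le\gamma_D$. We also show that the factor method can fail under the assumptions of [1], whatever the size of the hole.

Our second contribution is a family of signed annular kernels that overcomes both failures. Signed selection kernels occur in one-sided and indirect cross-validation [11, 12]. Ours rest on two classical properties of waves, Huygens' principle and equipartition of energy [13]. Huygens' principle fails in even dimensions, where a fixed-point argument is needed.

Section 2 treats nonnegative kernels and Section 3 gives the new kernels. Section 4 evaluates an example, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Bandwidth Selection with Nonnegative Kernels

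### 2.1 Method and theoretical properties

Write $\mu_2(K)=\int u_1^2K$ and $\mu(K^2)=\int K^2$, and let $\mathbb B_r$ be the open ball of radius $r$ about the origin. A *kernel* is a compactly supported radial function with $\int K=1$ and $\mu_2(K)\ne0$ that is Hölder continuous in $\|u\|$ between finitely many jumps. It is *annular* if it vanishes near the origin. The Epanechnikov kernel is $K_o(u)\propto(1-\|u\|^2)_+$.

Let $\hat\mu_{h,K}$ be the local linear estimator, and put

$$\mathrm{RSS}(h,K)=\frac1n\sum_i\{Y_i-\hat\mu_{h,K}(X_i)\}^2,\qquad \mathrm{MISE}(h,K)=\mathrm E\Big[\int(\hat\mu_{h,K}-\mu)^2f\,\Big|\,X\Big].$$

The procedure of [1] is as follows.

**Step 1.** Minimize $\mathrm{RSS}(h,K)$ over an interval, for an annular kernel $K$.

**Step 2.** Multiply the minimizer by $\big[\mu(K_o^2)\mu_2(K)^2/\{\mu_2(K_o)^2\mu(K^2)\}\big]^{1/(D+4)}$.

**Step 3.** Fit with $K_o$ and the resulting bandwidth $\hat h$.

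Dilating $K$ only relabels the bandwidths. We therefore always dilate it so that the factor in Step 2 is one, that is,

$$\frac{\mu(K^2)}{\mu(K_o^2)}=\frac{\mu_2(K)^2}{\mu_2(K_o)^2}=:\kappa(K). \tag{1}$$

Then $\hat h$ minimizes RSS, up to $o(h_n^4)$, over $\mathcal H_n=[a_1h_n,a_2h_n]$. As in [1], the scale $h_n$ is given, and $0<a_1<a_2$ are fixed. If $K$ changes sign, we omit from the sum over $i$ the points within $h_n^{1/2}$ of the boundary. The procedure is *asymptotically optimal* if

$$\mathcal E_n=\frac{\mathrm{MISE}(\hat h,K_o)}{\inf_{h\in\mathcal H_n}\mathrm{MISE}(h,K_o)}\to1 .$$

All limits of random quantities are in probability.

Liu and Kong take $h_n=n^{-\alpha/(D+4)}$ with $0<\alpha\le1$, and make the following assumptions. Their moment assumption A3 holds for Gaussian errors.

**A1.** $n^\alpha\int|\rho_n(\|u\|)|\,du$ is bounded, and $n^\alpha\int\rho_n(\|u\|)\,du\to C_\rho>0$.

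**A2.** $n^\alpha\int_{\|u\|\ge\tau_n}|\rho_n(\|u\|)|\,du\to0$ for some $\tau_n=O(h_n)$.

To include long memory, we allow a general $h_n\to0$ and put $g_n(u)=h_n^{-4}\rho_n(h_n\|u\|)$.

**B1.** $n^{-1}h_n^{-D-4}\to\lambda<\infty$, the $g_n$ are bounded in $L^1$ on every ball, and $\int_{\|u\|\le\sqrt D}|\rho_n(\|u\|)|\,du=O(h_n^4n^{-\epsilon})$ for some $\epsilon>0$.

**B2.** $g_n\to g$ in $L^1$ on compact subsets of $\mathbb R^D\setminus\{0\}$, and $\int_{\mathbb B_1}(g_n-g)\to g_0$.

Assumption A1 implies B1. The number $g_0$ collects the correlation at distances much smaller than the bandwidth, and $g$ describes it at the scale of the bandwidth. Put

$$B=\frac{\mu_2(K_o)^2}{4}\int(\Delta\mu)^2f,\qquad V_\varphi(t)=\sigma^2\Big\{(\lambda+g_0)\varphi(0)t^{-D}+\int\varphi(u)g(tu)\,du\Big\}.$$

**Theorem 1.** *Suppose B1 and B2 hold and $K$ is annular. Uniformly in $t\in[a_1,a_2]$,*

$$h_n^{-4}\Big\{\mathrm{RSS}(th_n,K)-\frac1n\sum_i\varepsilon_i^2\Big\}\to R_K(t):=\kappa(K)Bt^4+V_{K*K-2K}(t),$$

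$$h_n^{-4}\,\mathrm{MISE}(th_n,K_o)\to M(t):=Bt^4+V_{K_o*K_o}(t).$$

If $g=0$, then $R_K=\kappa(K)M$ and the procedure is asymptotically optimal. This is the case under A1 and A2 when $\tau_n=o(h_n)$.

Now take the scaling used in [1], with a polynomial tail:

$$\rho_n(r)=\rho(r/\ell_n),\qquad \ell_n=n^{-\alpha/D},\qquad \rho(r)\sim Ar^{-\gamma}\quad(r\to\infty),\qquad A>0. \tag{2}$$

For $\gamma\ge D$, B1 and B2 hold with $g=0$, so the procedure is optimal. The scale is $h_n^{D+4}=n^{-\alpha}$ if $\gamma>D$, and $h_n^{D+4}=n^{-\alpha}\log n$ if $\gamma=D$.

For $0<\gamma<D$, take $h_n=\ell_n^{\gamma/(4+\gamma)}$. Since $|\rho(r)|\le Cr^{-\gamma}$, dominated convergence gives B1 and B2 with $\lambda=g_0=0$ and $g(u)=A\|u\|^{-\gamma}$. Define

$$I_\gamma(K)=\int\frac{(K*K)(u)}{\|u\|^{\gamma}}\,du,\qquad U_\gamma(K)=\int\frac{K(u)}{\|u\|^{\gamma}}\,du,\qquad Q_\gamma(K)=\frac{I_\gamma(K)-2U_\gamma(K)}{\kappa(K)I_\gamma(K_o)}.$$

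With $A'=\sigma^2AI_\gamma(K_o)$, the limits in Theorem 1 become

$$M(t)=Bt^4+A't^{-\gamma},\qquad R_K(t)=\kappa(K)\{Bt^4+Q_\gamma(K)A't^{-\gamma}\}.$$

Let $t^*$ minimize $M$. If $Q_\gamma(K)>0$ and $[a_1,a_2]$ is wide enough, then

$$\frac{\hat h}{t^*h_n}\to s=Q_\gamma(K)^{1/(4+\gamma)},\qquad \mathcal E_n\to\frac{\gamma s^4+4s^{-\gamma}}{4+\gamma}. \tag{3}$$

If $Q_\gamma(K)\le0$, then $R_K$ is increasing, and $\hat h/h_n\to a_1$ however small $a_1$ is. We say that the procedure *collapses*. The limit of $\mathcal E_n$ is then unbounded as $a_1\downarrow0$.

For independent uniform points $\xi,\xi'$ on the unit sphere, the Riesz energy [14] is

$$E_D(\gamma)=\mathrm E\|\xi-\xi'\|^{-\gamma}=\frac{\Gamma(D/2)\,\Gamma(D-1-\gamma)}{\Gamma\{(D-\gamma)/2\}\,\Gamma(D-1-\gamma/2)},\qquad 0\le\gamma<D-1.$$

It is infinite for $\gamma\ge D-1$. It is convex, equals one at $0$ and at $D-2$, and diverges as $\gamma\uparrow D-1$. Hence

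$$E_D(\gamma_D)=2$$

has a unique solution, and $D-2<\gamma_D<D-1$.

**Theorem 2.** *Assume (2) with $0<\gamma<D$, and let $K$ be a nonnegative kernel supported on an annulus $c_1\le\|u\|\le c_2$.*

*(a) If $\gamma\le\gamma_D$, then $Q_\gamma(K)<0$. The procedure collapses for every such $K$.*

*(b) If $\gamma>\gamma_D$, then $Q_\gamma(K)>0$ whenever $c_2/c_1$ is close enough to one. However, $Q_\gamma(K)\to0$ as $c_2/c_1\to1$.*

*(c) If $D\in\{2,3\}$, then $Q_\gamma(K)\le1-0.07(1-\gamma/D)$. Every such $K$ undersmooths.*

The threshold has a simple meaning. The average of the errors over a sphere must have a variance more than twice its covariance with the error at the center. At $\gamma=D-2$ the variance and the covariance are equal, by Newton's shell theorem.

Even a finite range does not rescue nonnegative kernels.

**Theorem 3.** *Let $D\in\{2,3\}$, $0<\alpha<1$ and $h_n=n^{-\alpha/(D+4)}$. There are continuous nonnegative correlation functions of range $O(h_n)$, satisfying A1, A2 and B2, for which $M$ has a unique minimizer $t^*$ and every nonnegative annular kernel gives*

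$$\hat h/h_n\le\max\{a_1,\ \kappa(K)^{-1/4}t^*\}+o_p(1),\qquad\text{with }\kappa(K)>1.$$

*In particular, $\mathcal E_n$ stays bounded away from one whenever $a_1<t^*<a_2$.*

Thus the optimality assertion in Theorem 1 of [1] is valid when $\tau_n=o(h_n)$, but not under A2 as stated.

### 2.2 Practical issues

The advice in [1] is to put $c_2=c_1+1/2$ and increase $c_1$ until a statistic proportional to $1/\hat h$ stabilizes. By dilation invariance, increasing $c_1$ amounts to thinning the annulus.

For $\gamma\le\gamma_D$, no choice from a finite list of annuli helps. For $\gamma_D<\gamma<D$, thinning eventually produces an interior minimum. By Theorem 2(b), however, the limiting statistic then diverges as $c_1\to\infty$. Any apparent plateau is temporary, and in dimensions two and three it corresponds to a bandwidth that is too small.

## 3 Construction of an Exact Kernel

The hole removes the term $-2K$ from $R_K$ at short distances. The factor method then matches $K*K$ with $K_o*K_o$, but only at the origin. To handle an unknown correlation, the two must match on a whole ball. On the line, separated translates of $K_o$ achieve this. Their radial counterpart is an outgoing wave.

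We write $\widehat K(\omega)=\int e^{-i\omega\cdot u}K(u)\,du$.

**Theorem 4.** *For every $D\ge2$ and $T>0$ there is a continuous kernel $K_T$, supported on $T\le\|u\|\le C_D(T+2)$, such that*

$$\mu_2(K_T)=\mu_2(K_o),\qquad K_T*K_T=K_o*K_o\quad\text{on }\mathbb B_T.$$

*If $D$ is odd, one may take*

$$\widehat K_T(\omega)=\widehat K_o(\omega)\sum_{j=1}^3\beta_j\cos\{j(T+2)\|\omega\|\},\qquad \beta=\tfrac1{14}\big(12+5\sqrt2,\ 6-8\sqrt2,\ 3\sqrt2-4\big). \tag{4}$$

We call $K_T$ a *twin* of $K_o$. It satisfies (1) with $\kappa(K_T)=1$. For $D=3$, with $r=\|u\|$ and $s_j=j(T+2)$, formula (4) gives three rings:

$$K_T(u)=\frac{15}{16\pi r}\sum_{j=1}^3\beta_j\,(r-s_j)\{1-(r-s_j)^2\}_+ .$$

**Theorem 5.** *(a) Suppose A1 and A2 hold, and $\tau_n\le Ta_1h_n$. Then*

$$\sup_{h\in\mathcal H_n}\Big|\mathrm{RSS}(h,K_T)-\frac1n\sum_i\varepsilon_i^2-\mathrm{MISE}(h,K_o)\Big|=o_p(h_n^4),$$

*and the procedure based on $K_T$ is asymptotically optimal.*

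*(b) For all $T\ge2$ and $0<\gamma<D$,*

$$|Q_\gamma(K_T)-1|\le C_DT^{-\gamma}.$$

*Hence under (2), with $a_1<t^*<a_2$, the limit of $\mathcal E_n$ is $1+O(T^{-2\gamma})$ as $T\to\infty$.*

Part (a) restores optimality under A1 and A2, including the example of Theorem 3. By part (b), for any $\gamma_0>0$ a single twin is nearly optimal for all $\gamma\ge\gamma_0$. Its support grows quickly as $\gamma_0\downarrow0$. No annular kernel, of either sign, avoids this growth.

**Theorem 6.** *Let $L(\gamma_0)$ be the infimum of the outer radii of annular kernels, normalized by (1), with $1/2\le Q_\gamma(K)\le2$ for all $\gamma\in[\gamma_0,D)$. Then*

$$\log L(\gamma_0)\asymp1/\gamma_0\qquad(\gamma_0\downarrow0),$$

*and twins attain this order.*

## 4 Numerical Study

The values in this section are evaluations of the limiting formulas. No simulation is involved.

The thresholds are $\gamma_2\approx0.79$, $\gamma_3\approx1.69$ and $\gamma_4\approx2.63$. The inverse quadratic correlation has $\gamma=2$. For it, nonnegative annular kernels are optimal when $D=2$, always undersmooth when $D=3$, and always collapse when $D\ge4$.

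Take $D=3$ and $\gamma=2$. For the flat kernel on $c_1\le\|u\|\le c_2$, before dilation, direct integration gives

$$I_2-2U_2=\frac{9(c_1+c_2)^2}{8(c_1^2+c_1c_2+c_2^2)^2}\Big(\log z-\frac52-\frac5{6z^2}\Big),\qquad z=\frac{c_2+c_1}{c_2-c_1}.$$

Table 1 reports the limits (3). The first three annuli are those simulated in [1], although the radial profiles there are polynomial.

**Table 1.** Limits for the inverse quadratic correlation with $D=3$.

| Kernel | $\hat h/(t^*h_n)$ | $\mathcal E_n$ |
|---|---|---|
| Flat on $(1,1.5)$ | collapse | – |
| Flat on $(2,2.5)$ | collapse | – |
| Flat on $(3,3.5)$ | 0.42 | 3.8 |
| Flat on $(6,6.5)$ | 0.57 | 2.1 |
| Flat on $(100,100.5)$ | 0.50 | 2.7 |
| Twin (4) with $T=1$ | 1.02 | 1.001 |

## 5 Discussion

Nonnegative annular kernels reach a definite distance beyond short-range dependence, and the Riesz energy of the sphere measures that distance. The obstruction lies in their sign, since signed radial kernels cross the threshold and make the factor method exact at any prescribed range.

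Several limitations remain. We assume Gaussian errors and take the order $h_n$ of the candidate bandwidths as given. Theorems 2(c) and 3 are proved only for $D=2,3$. Finally, twins are wide: the one in Table 1 extends over ten bandwidths, so large samples may be needed before its bias approximation is accurate. It would be useful to find the narrowest twin, especially in the plane.

## Appendix

### A.1 Proof of Theorem 1

Write $h=th_n$ and $\rho_{jk}=\rho_n(\|X_j-X_k\|)$, and let $\Sigma=\sigma^2(\rho_{jk})$. All estimates are uniform in $t\in[a_1,a_2]$, and bounds involving the design hold with probability tending to one. Call a point *interior* if it is farther than $h_n^{1/2}$ from the boundary.

*Weights and bias.* Cut $\mathcal X$ into cubes of side about $\eta h_n$. By B1, $nh_n^D\ge cn^{4/(D+4)}$, so Bernstein's inequality shows that all cell counts are $1+o_p(1)$ times their means. Letting $\eta\downarrow0$ and writing $u_j=(X_j-x)/h$, we obtain, uniformly in $x$,

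$$\frac1{nh^D}\sum_j\phi(u_j)=f(x)\int\phi(u)\mathbf 1\{x+hu\in\mathcal X\}\,du+o_p(1). \tag{A.1}$$

This holds for each compactly supported Riemann integrable $\phi$, and uniformly over the products $\phi=K(\cdot)K(\cdot+v)$.

Write $\hat\mu_{h,K}(x)=\sum_jw_j(x)Y_j$. At interior points the normalized local Gram matrix is $f(x)\,\mathrm{diag}\{1,\mu_2(K),\dots,\mu_2(K)\}+o_p(1)$. Hence

$$w_j(x)=\frac{K(u_j)}{nh^Df(x)}\{1+o_p(1)\}.$$

If $K\ge0$, the Gram matrix is also bounded below near the boundary, because the integral in (A.1) covers an orthant of the support of $K$. At all points used, therefore,

$$|w_j(x)|\le C(nh_n^D)^{-1}\mathbf 1\{\|X_j-x\|\le Ch_n\}. \tag{A.2}$$

The weights reproduce linear functions. By Taylor's formula, the bias is $\frac12h^2\mu_2(K)\Delta\mu(x)+o_p(h_n^2)$ at interior points and $O_p(h_n^2)$ at the other points used.

*Conditional mean.* Let $P$ be the diagonal matrix selecting the observations used in RSS. Put $S_{ij}=P_{ii}w_j(X_i)$, $b=(S-P)(\mu(X_i))_i$ and $H=S^\top S-S-S^\top$. Then

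$$\mathrm{RSS}-\frac{\|P\varepsilon\|^2}n=\frac{\|b\|^2}n+\frac{\varepsilon^\top H\varepsilon}n+\frac{2b^\top(S-P)\varepsilon}n. \tag{A.3}$$

The first term on the right is $h_n^4\{\kappa(K)Bt^4+o_p(1)\}$.

By (A.1) and (A.2), the entries of $H$ and $H^2$ satisfy bounds of the form (A.2), and $S$ has bounded operator norm. With $\varphi=K*K-2K$,

$$H_{jk}=\frac{\varphi\{(X_j-X_k)/h\}+o_p(1)}{nh^Df(X_j)}$$

whenever $X_j$ is farther than $2h_n^{1/2}$ from the boundary. By B1, the variable

$$Z_n=n^{-2}h_n^{-D-4}\sum_{j,k}|\rho_{jk}|\mathbf 1\{\|X_j-X_k\|\le Ch_n\}$$

has bounded mean, and its part with $X_j$ in the boundary strip has mean $o(1)$. Separating the diagonal and using $n^{-1}\sum_j1/f(X_j)\to1$ gives

$$\frac{\mathrm{tr}(H\Sigma)}{nh_n^4}=\sigma^2t^{-D}\Big\{\lambda\varphi(0)+\int\varphi(u/t)\,d\nu_n(u)\Big\}+o_p(1),$$

where

$$\nu_n=n^{-2}h_n^{-D-4}\sum_{j\ne k}\frac{\rho_{jk}}{f(X_j)}\,\delta_{(X_j-X_k)/h_n}.$$

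For bounded, compactly supported $\phi$, the U-statistic $\int\phi\,d\nu_n$ has mean $\int\phi g_n+o(1)$. Its variance is $O(n^{-1}+n^{-2}h_n^{-D-4})=O(n^{-1})$. The same holds with $|\nu_n|$ and $|g_n|$. If $\varphi$ is continuous, a finite net in $t$ now gives

$$\frac{\mathrm{tr}(H\Sigma)}{nh_n^4}=\sigma^2\Big\{\lambda\varphi(0)t^{-D}+\int\varphi(u)g_n(tu)\,du\Big\}+o_p(1). \tag{A.4}$$

If $\varphi$ has jumps, the extra error of the net is bounded by a constant times the $|\nu_n|$-mass of thin shells away from the origin. B2 makes this arbitrarily small, so (A.4) still holds. Since $\varphi$ is continuous at zero, B2 also shows that the right side of (A.4) tends to $V_\varphi(t)$.

*Fluctuations.* Bernstein's inequality for the row sums $\sum_k|\rho_{jk}|$, together with B1, gives

$$\|\Sigma\|/n=O_p(h_n^4n^{-\epsilon}+n^{-1}\log n)=O_p(h_n^4n^{-\epsilon'})$$

for some $\epsilon'>0$. The last two terms of (A.3) have conditional variances at most

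$$2n^{-2}\|\Sigma\|\,\mathrm{tr}(H^2\Sigma)\qquad\text{and}\qquad Cn^{-2}\|\Sigma\|\,\|b\|^2.$$

Since $\mathrm{tr}(H^2\Sigma)\le Cnh_n^4Z_n$, both are $O_p(h_n^8n^{-\epsilon'})$.

A centered Gaussian polynomial of degree at most two exceeds $x$ standard deviations in absolute value with probability at most $Ce^{-cx}$ [15, Theorem 6.7]. The fluctuations are thus $o_p(h_n^4)$ simultaneously at polynomially many values of $t$, chosen given the design. This suffices, because the entries of $S$ are Hölder continuous in $t$, with polynomially bounded constants, between $O(n^2)$ jump points.

*MISE.* Repeat the bias and mean calculations for $K_o$, with $n\int w_jw_kf$ in place of $H_{jk}$. This replaces $\varphi$ by $K_o*K_o$. ∎

For continuous kernels, the proof used B2 only to take the limit of the right side of (A.4). We use this in Section A.5.

### A.2 Proof of Theorem 2

We first recall why $\kappa(K)>1$ for nonnegative annular $K$. By (1),

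$$\kappa(K)^{(D+4)/2}=\frac{\mu(K^2)^2\mu_2(K)^D}{\mu(K_o^2)^2\mu_2(K_o)^D}, \tag{A.5}$$

and the right side is invariant under dilation. Dilate so that $\mu_2(K)=\mu_2(K_o)$. Since $K\ge0$,

$$\int(K-K_o)K_o\ge K_o(0)\int(K-K_o)(1-\|u\|^2)=0.$$

Hence $\mu(K^2)\ge\mu(K_o^2)+\int(K-K_o)^2>\mu(K_o^2)$.

(a) Let $r\xi$ and $r'\xi'$ be independent vectors with density $K$, written in polar form. Then

$$\|r\xi-r'\xi'\|^2=(r-r')^2+rr'\|\xi-\xi'\|^2. \tag{A.6}$$

Since $r\ne r'$ almost surely and $E_D(\gamma)\le2$,

$$I_\gamma(K)<E_D(\gamma)\,(\mathrm E\,r^{-\gamma/2})^2\le E_D(\gamma)\,U_\gamma(K)\le2U_\gamma(K).$$

(b) The sign of $I_\gamma-2U_\gamma$ is invariant under dilation, so suppose $1\le r\le1+\eta$. Then $U_\gamma(K)\le1$. By (A.6),

$$I_\gamma(K)\ge\mathrm E\{\eta^2+(1+\eta)^2\|\xi-\xi'\|^2\}^{-\gamma/2},$$

which increases to $E_D(\gamma)>2$ as $\eta\downarrow0$. This proves the first assertion.

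Return to normalization (1), and put

$$\theta=1-\gamma/D,\qquad x=1/\kappa(K)\in(0,1),\qquad v=|\mathbb B_1|\,\mu(K_o^2)=\frac{2(D+2)}{D+4}.$$

The density $K*K$ is bounded by $\mu(K^2)=v/(x|\mathbb B_1|)$. Among densities with this bound, the integral of $\|u\|^{-\gamma}$ is largest for the uniform density on a centered ball. The same argument applies to $K_o$, so

$$xI_\gamma(K)\le v^{1-\theta}x^\theta/\theta,\qquad I_\gamma(K_o)\le v^{1-\theta}/\theta. \tag{A.7}$$

Also $\mu(K^2)\ge\{|\mathbb B_1|(c_2^D-c_1^D)\}^{-1}$ and $\mu_2(K)\ge c_1^2/D$. By (A.5), $x\to0$ as $c_2/c_1\to1$, and (A.7) gives $Q_\gamma(K)\to0$.

(c) Since $\mu_2(K_o)=1/(D+4)$, Jensen's inequality gives

$$xU_\gamma(K)\ge x\{D\mu_2(K)\}^{-\gamma/2}=(1+4/D)^{\gamma/2}x^{1+\gamma/4}\ge(1+4/D)^{\gamma/2}x^2. \tag{A.8}$$

We next bound $I_\gamma(K_o)$ from below. Regard radial Fourier transforms as functions of the modulus $\omega$. The Fourier transform of the Riesz kernel [14] gives

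$$I_\gamma(K)=k_\gamma\,\gamma\int_0^\infty\widehat K(\omega)^2\omega^{\gamma-1}\,d\omega,\qquad k_\gamma=\frac{2^{-\gamma}\,\Gamma\{(D-\gamma)/2\}}{\Gamma(1+\gamma/2)\,\Gamma(D/2)}. \tag{A.9}$$

Here $\widehat K_o(\omega)=\Gamma(p+1)(2/\omega)^pJ_p(\omega)$ with $p=D/2+1$. The Weber–Schafheitlin integral [16, §13.41] yields, with $y=D\theta/2$,

$$\theta I_\gamma(K_o)=\frac{v\,4^y}{1+y}\cdot\frac{\Gamma(3/2+y)\,\Gamma(D/2+3)}{\Gamma(3/2)\,\Gamma(D/2+3+y)}.$$

This is log-convex in $\theta$, because the trigamma function decreases. The convex function $\log\{\theta I_\gamma(K_o)/v^{1-\theta}\}$ vanishes at $\theta=0$ and has slope $-d_D$ there, where

$$d_2=\tfrac56-\log\tfrac43<0.55,\qquad d_3=\tfrac32\big(\tfrac{247}{105}-\log4\big)-\log\tfrac{10}7<1.10.$$

Thus $I_\gamma(K_o)\ge v^{1-\theta}(1/\theta-d_D)$. Combining this with (A.7) and (A.8) gives

$$\{1-Q_\gamma(K)\}I_\gamma(K_o)\ge v^{1-\theta}\Big(\frac{1-x^\theta}\theta+mx^2-d_D\Big),\qquad m=2\{(1+4/D)^{1/2}v^{-1/D}\}^\gamma.$$

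The function $(1-x^\theta)/\theta$ decreases in $\theta$. For $D=2$ we have $m\ge2$, and the first two terms in parentheses sum to at least $1-x+2x^2\ge7/8$.

For $D=3$, part (a) covers $\gamma\le3/2$, since $E_3(3/2)=\sqrt2$. Otherwise $\theta\le1/2$ and $m\ge3$, so the two terms sum to at least

$$2(1-\sqrt x)+3x^2\ge2-\tfrac32\,6^{-1/3}>1.17.$$

In both dimensions the parenthesis exceeds $0.07$. The second bound in (A.7) then gives $1-Q_\gamma(K)\ge0.07\,\theta$. ∎

### A.3 Proof of Theorem 3

Put $t^*=\{\sigma^2/(4B)\}^{1/4}$, $L=2t^*$ and $g(u)=\log_+(L/\|u\|)$. This function is positive definite for $D\le3$ [17]. Indeed, for $L=1$ its Fourier transform is $2\pi\{1-J_0(\omega)\}/\omega^2$ when $D=2$ and $4\pi(\mathrm{Si}\,\omega-\sin\omega)/\omega^3$ when $D=3$, and both are nonnegative.

Let $\tilde g_n$ be the convolution of $g$ with the density $n^D(K_o*K_o)(n\,\cdot)$. It is continuous, radial and positive definite, with $\tilde g_n(0)=O(\log n)$. Let $\psi$ be the spherical correlation of range one. For large $n$,

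$$\rho_n(\|u\|)=h_n^4\tilde g_n(u/h_n)+\{1-h_n^4\tilde g_n(0)\}\,\psi(n^{1/D}\|u\|)$$

is a nonnegative correlation function of range at most $(L+1)h_n$. The second term has integral $O(n^{-1})=o(n^{-\alpha})$. Hence A1, A2 and B2 hold, with limit $g$ and $\lambda=g_0=0$.

Differentiation gives

$$tM'(t)=4Bt^4-\sigma^2\int_{\mathbb B_{L/t}}K_o*K_o.$$

This is strictly increasing. It vanishes at $t^*$, because $K_o*K_o$ is a density on $\mathbb B_2$. So $t^*$ is the unique minimizer of $M$. For $K\ge0$,

$$tR_K'(t)=4\kappa(K)Bt^4-\sigma^2\int_{\mathbb B_{L/t}}(K*K-2K)\ \ge\ 4\kappa(K)Bt^4-\sigma^2.$$

Thus $R_K$ is strictly increasing beyond $\kappa(K)^{-1/4}t^*$. Section A.2 shows that $\kappa(K)>1$, and Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Let $W_s$ be the distribution with Fourier transform $\cos(s\|\omega\|)$. By the solution formulas for the wave equation [18, §2.4], it is real, radial, supported on $\|u\|\le s$, and smooth on $\mathbb B_s$. For odd $D$ it vanishes on $\mathbb B_s$. Convolution with $W_s$ has norm at most one on $L^2$, and

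$$W_s*W_{s'}=\tfrac12(W_{|s-s'|}+W_{s+s'}),\qquad W_0=\delta,\qquad \langle W_s,1\rangle=1,\qquad\langle W_s,u_1^2\rangle=s^2. \tag{A.10}$$

**Lemma A.1.** *There are $\epsilon\in(0,1]$ and a real radial distribution $N$, supported on $\epsilon\le\|u\|\le2$, such that $\widehat N$ is bounded, $\langle N,1\rangle\ge0.9$, and $N*N=\frac12\delta$ on $\mathbb B_\epsilon$.*

*Proof.* For odd $D$, take $N=W_1$.

For even $D$, fix a smooth radial $\chi$ with $0\le\chi\le1$, equal to zero on $\mathbb B_{1/4}$ and to one outside $\mathbb B_{1/2}$. Let $\epsilon<1/4$ and $z=-\mathbf 1_{\mathbb B_\epsilon}W_1$. For real radial $v\in L^2(\mathbb B_\epsilon)$ with $\|v\|_2\le1$, put

$$\mathcal Av=\chi\cdot(W_1*v),\qquad N=W_1+z+\mathcal Av.$$

Then $N$ has the required support and $\|\mathcal Av\|_2\le\|v\|_2$. By (A.10),

$$2W_1*\mathcal Av=v+W_2*v-2W_1*\{(1-\chi)(W_1*v)\}.$$

Therefore $N*N=\frac12\delta+v+F(v)$, where

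$$F(v)=\tfrac12W_2+2W_1*z+W_2*v-2W_1*\{(1-\chi)(W_1*v)\}+(z+\mathcal Av)*(z+\mathcal Av).$$

On $\mathbb B_\epsilon$, the first four terms involve $W_1$ and $W_2$ only through their restrictions to $\mathbb B_{3/4}$, which are bounded functions. The last term is controlled by $\|\phi*\phi'\|_\infty\le\|\phi\|_2\|\phi'\|_2$. Thus, on $\mathbb B_\epsilon$,

$$|F(v)|\le C,\qquad|F(v)-F(v')|\le C\|v-v'\|_2,$$

with $C$ independent of $\epsilon$.

If $C|\mathbb B_\epsilon|^{1/2}<1$, the map $v\mapsto-\mathbf 1_{\mathbb B_\epsilon}F(v)$ is a contraction of the real radial unit ball of $L^2(\mathbb B_\epsilon)$. Its fixed point gives $N*N=\frac12\delta$ on $\mathbb B_\epsilon$ and satisfies $\|v\|_2=O(\epsilon^{D/2})$. It follows that $\|N-W_1\|_1=O(\epsilon^{D/2})$, which gives the remaining properties for small $\epsilon$. ∎

For a distribution $\Lambda$, let $\Lambda_s$ denote the dilate with Fourier transform $\widehat\Lambda(s\omega)$.

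**Lemma A.2.** *There is a compactly supported real radial distribution $\Psi$, with bounded Fourier transform, such that*

$$\Psi=0\ \text{ on }\mathbb B_1,\qquad\Psi*\Psi=\delta\ \text{ on }\mathbb B_1,\qquad\langle\Psi,1\rangle=1,\qquad\langle\Psi,u_1^2\rangle=0.$$

*Proof.* Put $s_1=1/\epsilon$, $s_{j+1}=3s_j/\epsilon$ and $\Psi=\sum_{j=1}^3\beta_jN_{s_j}$. The three supports are at distance at least one from the origin and from each other. So $\Psi=0$ and $\Psi*\Psi=\frac12(\sum_j\beta_j^2)\delta$ on $\mathbb B_1$. It remains to solve

$$\sum_j\beta_j=1/\langle N,1\rangle,\qquad\sum_j\beta_js_j^2=0,\qquad\sum_j\beta_j^2=2.$$

The first two equations define a line. With $k=9/\epsilon^2\ge9$, its point with $\beta_3=0$ has squared norm

$$\frac{k^2+1}{(k-1)^2\langle N,1\rangle^2}\le\frac{82}{64\cdot0.81}<2.$$

The line therefore meets the sphere $\sum_j\beta_j^2=2$. ∎

For odd $D$, (A.10) shows that $\Psi=\sum_{j=1}^3\beta_jW_j$ also has these properties, provided $\sum\beta_j=1$, $\sum j^2\beta_j=0$ and $\sum\beta_j^2=2$. The vector in (4) satisfies these equations.

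Now set $K_T=\Psi_{T+2}*K_o$. It is radial, vanishes on $\mathbb B_{T+1}$, has outer radius at most $C_D(T+2)$, and has the same integral and second moments as $K_o$. Since $K_o\in H^1(\mathbb R^D)$ and $\widehat\Psi$ is bounded, $K_T\in H^1(\mathbb R^D)$. A radial $H^1$ function supported on an annulus is Hölder continuous, so $K_T$ is a continuous kernel. Finally,

$$K_T*K_T-K_o*K_o=(\Psi*\Psi-\delta)_{T+2}*K_o*K_o, \tag{A.11}$$

and the right side vanishes on $\mathbb B_T$. ∎

### A.5 Proof of Theorem 5

(a) Both $K_T$ and $K_o$ are continuous, and A1 implies B1. Hence the bias expansion, the fluctuation bound and (A.4) apply to both criteria.

The squared biases agree to $o_p(h_n^4)$. The function $\phi=K_T*K_T-2K_T-K_o*K_o$ is bounded and vanishes on $\mathbb B_T$. By (A.4), the remaining difference is $h_n^4\{\sigma^2\int\phi(u)g_n(tu)\,du+o_p(1)\}$. By A2,

$$\Big|\int\phi(u)g_n(tu)\,du\Big|\le Cn^\alpha\int_{\|u\|\ge Ta_1h_n}|\rho_n(\|u\|)|\,du\to0.$$

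Optimality follows because the squared bias alone gives $\mathrm{MISE}\ge\{Ba_1^4+o_p(1)\}h_n^4$ on $\mathcal H_n$.

(b) Put $s=T+2\ge4$. Both $K_T$ and the right side of (A.11) have the form $\Lambda_s*\pi$. Here $\Lambda$ is a fixed distribution with compact support outside $\mathbb B_1$, and $\pi$ is a probability density on $\mathbb B_2$. Homogeneity gives

$$\int(\Lambda_s*\pi)(u)\|u\|^{-\gamma}\,du=s^{-\gamma}\int\pi(y)\,\big\langle\Lambda,\|\cdot+y/s\|^{-\gamma}\big\rangle\,dy.$$

The pairing is bounded uniformly in $\gamma\in(0,D)$, because $\Lambda$ has finite order and $\|y/s\|\le1/2$. Thus

$$|I_\gamma(K_T)-2U_\gamma(K_T)-I_\gamma(K_o)|\le C_DT^{-\gamma}.$$

Divide by $I_\gamma(K_o)\ge2^{-D}$. The statement about $\mathcal E_n$ follows by expanding (3) about $Q_\gamma=1$. ∎

### A.6 Proof of Theorem 6

The upper bound follows from Theorems 4 and 5(b), with $T=\max\{2,(2C_D)^{1/\gamma_0}\}$.

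For the lower bound, let $K$ be admissible and supported on $\|u\|\le L$, where $L\ge1$. Write $\kappa=\kappa(K)$ and

$$G(\gamma)=\int_0^1\{1-\widehat K(\omega)\}^2\omega^{\gamma-1}\,d\omega.$$

All constants below depend only on $D$. For $\gamma\le1/2$, Plancherel's identity, (1) and the Cauchy–Schwarz inequality give

$$\int_1^\infty\big(\widehat K^2+2|\widehat K|\big)\,\omega^{\gamma-1}\,d\omega\le C(\kappa+\sqrt\kappa).$$

For these $\gamma$, formula (A.9) also holds for $U_\gamma(K)$, with $\widehat K$ in place of $\widehat K^2$. Hence

$$\gamma G(\gamma)=1+\kappa\,Q_\gamma(K)\,I_\gamma(K_o)/k_\gamma+O\{\gamma(1+\kappa)\}.$$

Since $I_\gamma(K_o)/k_\gamma\to1$ as $\gamma\to0$, for small $\gamma_0$ we obtain

$$\gamma_0G(\gamma_0)\ge\tfrac13(1+\kappa),\qquad24\gamma_0\,G(24\gamma_0)\le3(1+\kappa). \tag{A.12}$$

The support condition gives

$$|1-\widehat K(\omega)|\le\tfrac12\omega^2L^2\|K\|_1\le C\omega^2L^{2+D/2}\sqrt\kappa.$$

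Split the integral $G(\gamma_0)$ at $\omega_0=L^{-1-D/4}$. Since its integrand is nonnegative,

$$G(\gamma_0)\le C\kappa+\omega_0^{-23\gamma_0}\,G(24\gamma_0).$$

With (A.12), this gives $\frac13\le C\gamma_0+\frac18\omega_0^{-23\gamma_0}$. For small $\gamma_0$ it follows that $L^{23\gamma_0(1+D/4)}\ge2$, that is, $\log L\ge c/\gamma_0$. ∎
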